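# Nested Matrix Means for Semi-Supervised Learning with Multilayer Graphs: Exact Thresholds and a Barrier at Five Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much class information can be extracted from a multilayer graph by averaging its Laplacians. We consider all *nested means*: matrices built from the layers by sums, products, matrix functions and averages over one layer at a time, together with their limits. They include the power means, the Lim–Pálfia means and the Karcher mean. We work with sampled graphs from the balanced Multilayer Stochastic Block Model, with a common expected degree $(\log n)^4\ll d\ll n$, and keep the number of layers and the mean fixed as $n$ grows. For every nesting depth we find the exact threshold for learning from few labels. With at most four layers, nested means reach the Kesten–Stigum threshold without any layer weights. With five or more layers they miss it, unless all layers but at most one have the same strength. If $m$ of $T$ layers have signal-to-noise ratio $\vartheta^2$ and the others are noise, where $2\le m\le T-2$, the threshold is $\vartheta^2(m+\sqrt T)^2=T+2\sqrt T$, and each additional level of nesting strictly helps.

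## 1 Introduction

A classifier for a multilayer graph has to combine layers whose quality is unknown. One can learn a weight for each layer [4], or one can treat all layers alike and rely on a nonlinear matrix mean to suppress the uninformative ones. Mercado, Tudisco and Hein [1], building on [2], take the second route with the power mean Laplacian; see also [3]. They show that on the *expected* graph of a Multilayer Stochastic Block Model, a very negative power classifies correctly as soon as one layer is informative. This leaves open whether a well-chosen mean can replace layer weights on *sampled* graphs.

The benchmark is the Kesten–Stigum threshold, where the signal-to-noise ratios of the layers sum to one. For two classes and growing degrees it is the information-theoretic threshold for detection [7]. Later work treats layer-specific classes in sparse graphs [8] and computational lower bounds [9, 10]. These results do not say what a mean can achieve. Thresholds have been computed for particular means, such as the sum of the layers [5] and the harmonic mean of Wishart matrices [6]. We know of no published threshold for an implicitly defined mean such as the Karcher mean, or for a class of methods closed under repeated averaging.

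In this paper we answer the question for such a class, which we call nested means, in the regime $(\log n)^4\ll d\ll n$. For each nesting depth we identify a threshold below which all nested means fail with few labels, and above which an explicit one beats guessing with any growing number of labels (Theorem 1). We evaluate it when at least two equally informative layers are mixed with at least two noise layers. Power means have depth one, and depth two already goes strictly beyond all of them (Theorem 2).

Moreover, we characterize when unlimited nesting reaches the Kesten–Stigum threshold. It always does for $T\le4$ layers, and for $T\ge5$ only if at least $T-1$ layers have the same strength (Theorem 3). The reason is that averaging has more symmetry than it is designed to have. It is invariant under *quantum* permutations of the layers, and the quantum permutation group is amenable only for $T\le4$.

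Our proofs use several existing ideas. The projection argument is modelled on the low-degree method [11]. Polynomials in spiked random matrices were analyzed with free probability in [12, 13], and algebras of random matrices indexed by planar diagrams appear in [14]. Further tools are credited where they are used.

## 2 Nested Matrix Means

In this section we define the class of methods. Let $X_1,\dots,X_T$ be noncommuting symmetric variables and let $\mathcal P_0=\mathbb R$. For $h\ge1$, let $\mathcal P_h$ be the unital real algebra generated by the averages

$$\frac1T\sum_{t=1}^T g(X_t,M_1,\dots,M_r),\qquad M_1,\dots,M_r\in\mathcal P_{h-1},\tag{1}$$

where $g$ is any noncommutative polynomial. Put $\mathcal P_\infty=\bigcup_h\mathcal P_h$.

A **nested mean of depth at most $h$**, for $1\le h\le\infty$, is a map $F$ from $T$-tuples of real symmetric matrices of any size to matrices of that size, with the following property. For all $K,\epsilon>0$ there is $p\in\mathcal P_h$ such that $\|F(X)-p(X)\|\le\epsilon$ whenever $\max_t\|X_t\|\le K$, in every dimension. Here $\|\cdot\|$ is the operator norm.

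By the Weierstrass theorem, depth is not increased by sums, products, transposes or continuous functions of symmetric matrices. These operations may also be used inside $g$ in (1). We do not require monotonicity or $F(A,\dots,A)=A$, so the class contains both means in the usual sense and the filters built from them.

Table 1 lists examples. There $A_t=\psi(X_t)$ for a continuous $\psi>0$, and $M\#_sA=M^{1/2}(M^{-1/2}AM^{-1/2})^sM^{1/2}$. The last two rows are justified in Lemma 1.

| name | definition | depth at most |
|---|---|---|
| power mean | $(\frac1T\sum_t A_t^p)^{1/p}$ | $1$ |
| quasi-arithmetic mean | $\phi^{-1}(\frac1T\sum_t\phi(A_t))$ | $1$ |
| harmonic mean shifted by a power mean $M$ | $(\frac1T\sum_t(A_t+M)^{-1})^{-1}-M$ | $2$ |
| Lim–Pálfia mean, $0<s\le 1$ | $M=\frac1T\sum_t M\#_sA_t$ | $\infty$ |
| Karcher mean | $\sum_t\log(M^{-1/2}A_tM^{-1/2})=0$ | $\infty$ |

*Table 1: Examples of nested means.*

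The definition does not allow entrywise operations, scalar weights computed from the data, or expressions with two free layer indices at once.

## 3 Multilayer Semi-Supervised Learning with Nested Means

Let $W^{(t)}$ and $L^{(t)}_{\rm sym}$ be the adjacency matrix and normalized Laplacian of layer $t$, on $n$ nodes with expected degree $d$. With $Q=I-\mathbf 1\mathbf 1^\top/n$, we apply means to the standardized layers

$$X_t=\sqrt d\;Q\,(I-L^{(t)}_{\rm sym})\,Q .$$

This removes the constant vector and puts the noise on a scale of order one.

Let $Y^{(r)}$ be the indicator vector of the labeled nodes of class $r$. For a positive semidefinite nested mean $M$ and $\lambda>0$, the classifier of [1] has scores

$$f^{(r)}=\arg\min_f\ \|f-Y^{(r)}\|^2+\lambda f^\top Mf=(I+\lambda M)^{-1}Y^{(r)}.\tag{2}$$

Each unlabeled node receives the class with the largest score. Since $(I+\lambda M)^{-1}$ is itself a nested mean, our lower bound treats the more general scores $f^{(r)}=F(X)Y^{(r)}$.

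The map $F$ is fixed as $n\to\infty$. It may depend on all other parameters of the model. The lower bound also holds for maps converging to $F$ uniformly on bounded sets, because this changes the score vectors by $o(\sqrt n)$.

This covers power means with the shifts used in [1]. Compressed to $\mathbf 1^\perp$, the matrix $L^{(t)}_{\rm sym}+\varepsilon I$ equals $(cI-X_t)/\sqrt d$ with $c=(1+\varepsilon)\sqrt d$. The power mean of these matrices is an affine function of the quasi-arithmetic mean of the $X_t$ with $\phi(x)=\frac cp(1-(1-x/c)^p)$. If $c\to\infty$ and $p/c\to r\in\mathbb R$, then $\phi(x)$ tends to $(1-e^{-rx})/r$, read as $x$ when $r=0$.

## 4 Multilayer Stochastic Block Model

In this section we analyze sampled graphs. There are $k\ge2$ classes $\mathcal C_1,\dots,\mathcal C_k$ of size $n/k$. All edges are independent, and in layer $t$ they appear within and between classes with probabilities

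$$p^{(t)}_{\rm in}=\frac dn\Big(1+(k-1)\frac{\theta_t}{\sqrt d}\Big),\qquad p^{(t)}_{\rm out}=\frac dn\Big(1-\frac{\theta_t}{\sqrt d}\Big).$$

**Standing assumptions.** The numbers $T,k$ and the strengths $\theta\in\mathbb R^T$ are fixed, and $(\log n)^4\ll d\ll n$. The same fraction $\eta_n$ of each class is labeled, uniformly at random and independently of the graph. Limits of random quantities are in probability as $n\to\infty$.

Layer $t$ is noise if $\theta_t=0$ and disassortative if $\theta_t<0$. The Kesten–Stigum threshold is $\|\theta\|^2=1$, which is where the optimally weighted sum $\sum_t\theta_tX_t$ acquires an informative eigenvector. We write $E$ for the orthogonal projection onto the class-constant vectors orthogonal to $\mathbf 1$.

### 4.1 The Threshold at Each Depth

A partition $\pi$ of $\{1,\dots,\ell\}$ is *noncrossing* if there are no $a<b<c<e$ with $a,c$ in one block and $b,e$ in another. Its *depth* is the maximum over $i$ of the number of blocks $B$ with $\min B\le i\le\max B$.

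We index the coordinates of $(\mathbb R^T)^{\otimes\ell}$ by words $w\in\{1,\dots,T\}^\ell$. Let $\xi_\pi$ be the indicator of the words that are constant on each block of $\pi$. Let $\mathcal V_{\ell,h}$ be the span of the $\xi_\pi$ with $\pi$ noncrossing of depth at most $h$, and let $\Pi_{\ell,h}$ be the orthogonal projection onto it. Define

$$N_{\ell,h}(\theta)=\|\Pi_{\ell,h}\,\theta^{\otimes\ell}\|^2,\qquad \Lambda_h(\theta)=\sup_{\ell\ge1}N_{\ell,h}(\theta)^{1/\ell}.$$

Then $\Lambda_h$ is homogeneous of degree two, and it increases with $h$ to $\Lambda_\infty(\theta)\le\|\theta\|^2$.

**Theorem 1.** *Let $1\le h\le\infty$.*

*(a) Suppose that $\Lambda:=\Lambda_h(\theta)<1$ and $\eta_n\to\eta\in(0,1)$. Let $F$ be any nested mean of depth at most $h$. Then either the differences between the $k$ scores tend to zero in mean square over the unlabeled nodes, or the test error converges to a limit that is at least*

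$$1-\frac1k-\sqrt{\frac k{2\pi}\cdot\frac{\eta}{1-\eta}\cdot\frac{\Lambda}{1-\Lambda}}\,.$$

*Moreover, if $F(X)$ has rank $o(n)$, then $\|F(X)E\|\to0$.*

*(b) Let $\Theta$ be a compact subset of $\{\theta:\Lambda_h(\theta)>1\}$. There is a single positive semidefinite nested mean $M$ of depth at most $h$ with the following property. For all $\theta\in\Theta$ and $\lambda>0$, the test error of (2) converges to a constant smaller than $1-1/k$, provided that $\eta_nn\to\infty$ and $\limsup\eta_n<1$. This constant does not depend on $(\eta_n)$.*

The bound in (a) is uniform in $F$. Hence the advantage over guessing vanishes as $\eta\to0$, even if the mean is tuned to $\theta$ and $\eta$. The last assertion of (a) concerns spectral clustering: the eigenvectors of a symmetric nested mean whose eigenvalues stay away from the bulk are asymptotically orthogonal to the range of $E$. We do not treat the critical case $\Lambda_h=1$.

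### 4.2 Informative Layers Among Noise Layers

We now let $m$ layers have strength $\vartheta$ and the others strength zero. Define three sequences by

$$[0]=0,\quad[1]=1,\quad[j+1]=\sqrt T\,[j]-[j-1],$$

$$a_j=\begin{cases}mT^{-1/4},&j\text{ odd},\\ T^{1/4},&j\text{ even},\end{cases}\qquad y_0=0,\quad y_j+y_{j-1}=[j]\,a_j.\tag{3}$$

Let $J$ be the symmetric tridiagonal matrix indexed by $0,1,2,\dots$ with zero diagonal and entries $J_j:=J_{j-1,j}=y_j/\sqrt{[j][j+1]}$.

**Theorem 2.** *Let $2\le m\le T-2$. Then $\Lambda_h(\theta)=\kappa_h\vartheta^2$, where $\kappa_h$ is the squared norm of the restriction of $J$ to the indices at most $2h$. Moreover,*

$$1+\frac{(m-1)^2}{T-1}=\kappa_1<\kappa_2<\cdots<\kappa_\infty=\frac{(m+\sqrt T)^2}{T+2\sqrt T}=m-\frac{m(T-m)-T}{T+2\sqrt T}.$$

Thus for $1/\kappa_2<\vartheta^2<1/\kappa_1$ a regularizer of depth two succeeds, while every power mean and every quasi-arithmetic mean fails in the sense of Theorem 1(a). Table 2 gives some values.

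| $(T,m)$ | $\kappa_1$ | $\kappa_2$ | $\kappa_\infty$ | Kesten–Stigum value $m$ |
|---|---|---|---|---|
| $(4,2)$ | 1.33 | 1.69 | 2 | 2 |
| $(5,2)$ | 1.25 | 1.58 | 1.89 | 2 |
| $(9,3)$ | 1.5 | 1.95 | 2.4 | 3 |
| $(100,10)$ | 1.82 | 2.57 | 3.33 | 10 |

*Table 2: The factor multiplying $\vartheta^2$ in the threshold condition.*

The next corollary compares what nesting gains with what it leaves.

**Corollary 1.** *In the setting of Theorem 2, $\kappa_\infty<2\kappa_1$. If $m=\sqrt T$, then $m/\kappa_\infty=(\sqrt T+2)/4$. If $T\to\infty$ and $m/\sqrt T\to\beta\in(0,\infty)$, then for each finite $h$,*

$$\kappa_h\to1+\beta^2+2\beta\cos\frac{\pi}{h+1}.$$

### 4.3 Layers of Arbitrary Strengths

We now allow any strengths, of either sign.

**Theorem 3.** *We have $\Lambda_\infty(\theta)=\|\theta\|^2$ if and only if $T\le4$ or at least $T-1$ of the numbers $\theta_t$ are equal. Moreover, for every set $A$ of $m$ layers with $2\le m\le T-2$,*

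$$\|\theta\|^2-\Lambda_\infty(\theta)\ \ge\ \frac{m(T-m)-T}{T+2\sqrt T}\ \min_{s\in A,\ t\notin A}(\theta_s-\theta_t)^2.\tag{4}$$

By Theorem 1(b), for $T\le4$ one regularizer works on any given compact set of strengths above the Kesten–Stigum threshold. It needs no knowledge of which layers are informative, noisy or disassortative. For $T\ge5$, every $\theta$ outside the exceptional case has an interval of rescalings on which a weighted sum of the layers is informative and all nested means fail.

## 5 A Regularizer that Attains the Threshold

In this section we construct the regularizer of Theorem 1(b). For a nonempty word $w$, let $w^-$ be $w$ without its first letter. Define polynomials by

$$U_\emptyset=1,\qquad U_t=X_t,\qquad U_{tw}=X_tU_w-\mathbb 1_{\{t=w_1\}}U_{w^-}.\tag{5}$$

They are the large-degree form of nonbacktracking walk counts, and they form a basis of all noncommutative polynomials. For a tensor $c$, write $U[c]=\sum_wc_wU_w$. Given a degree $\ell$, the construction has three steps.

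1. Choose an orthonormal basis $e_1,\dots,e_D$ of the image under $\Pi_{\ell,h}$ of the symmetric tensors. Then $1\le D\le(\ell+1)^{T-1}$.
2. Form $R=\sum_{i=1}^DU[e_i]^\top U[e_i]$, and put $b=(\ell+1)^2D$.
3. Set $M=I-\chi(R)$, where $\chi(x)=\min\{1,\max\{0,x-2b\}\}$.

The strengths enter only through the choice of $\ell$. This degree may be large near the threshold. We do not claim that $M$ is operator monotone or competitive in running time.

# Appendices

The proofs are arranged as follows.

- Section A describes nested means algebraically and finds their limiting scores.
- Section B proves Theorem 1.
- Section C proves Theorem 2, and Section D proves Corollary 1.
- Section E proves Theorem 3.

## A Auxiliary Results

We begin with the implicit means in Table 1.

**Lemma 1.** *The Lim–Pálfia means and the Karcher mean of $A_t=\psi(X_t)$ are nested means.*

*Proof.* For bounded inputs we have $aI\preceq A_t\preceq a'I$, with constants $0<a\le a'$ that do not depend on the dimension. By [15], the map $M\mapsto\frac1T\sum_tM\#_sA_t$ contracts the Thompson metric by the factor $1-s$, and its fixed point satisfies $aI\preceq M_s\preceq a'I$. The iterates starting at $I$ are nested means and converge at a dimension-free rate. Hence $M_s$ is a nested mean.

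Put $B_t=M_s^{-1/2}A_tM_s^{-1/2}$. Then $\frac1T\sum_tB_t^s=I$, and a Taylor expansion gives $\|\frac1T\sum_t\log B_t\|\le Cs$ with $C=C(a,a')$. By [16], the Karcher mean $\mathcal K$ satisfies $\mathcal K(B')\preceq I$ whenever $\sum_t\log B'_t\preceq0$. It is also homogeneous and commutes with inversion and congruence. Applying this to $e^{-Cs}B_t^{\pm1}$ gives

$$e^{-Cs}M_s\preceq\mathcal K(A)\preceq e^{Cs}M_s.$$

So $M_s\to\mathcal K(A)$ uniformly as $s\to0$. ∎

The next lemma expresses $\mathcal P_h$ in the basis (5). We put $\mathcal V_{0,h}=\mathbb R$.

**Lemma 2.** *$\mathcal P_h$ is the span of the polynomials $U[c]$ with $c\in\mathcal V_{\ell,h}$ and $\ell\ge0$.*

*Proof.* It suffices to treat finite $h$. Write $X[c]=\sum_wc_wX_{w_1}\cdots X_{w_\ell}$. We first show, by induction on $h$, that $\mathcal P_h$ is spanned by the $X[\xi_\pi]$ with $\pi$ noncrossing of depth at most $h$.

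This span is an algebra, because multiplication concatenates partitions. In (1), take $g$ to be a monomial and $M_i=X[\xi_{\pi_i}]$. The occurrences of $X_t$ form one new block, which crosses no other block and raises the depth by at most one. So $\mathcal P_h$ lies in the span. Conversely, let $\pi$ have depth at most $h$. The gaps in the block containing $1$ are filled by partitions of depth at most $h-1$. This block and its gaps therefore give a multiple of an average (1). The part of $\pi$ to its right is handled by induction on $\ell$.

Next, define the contraction of a tensor at $(i,i+1)$ by setting these two letters equal and summing over their common value. It maps $\xi_\pi$ to $\xi_{\pi'}$ or $T\xi_{\pi'}$, where $\pi'$ arises by merging the blocks of $i$ and $i+1$ and deleting these two points. Merging the blocks of adjacent points creates no crossing. The integer interval spanned by the merged block is the union of the two old intervals, so the depth does not increase.

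Finally, (5) gives

$$U[c]=\sum_{\mathcal I}(-1)^{|\mathcal I|}X[c_{\mathcal I}],$$

where $\mathcal I$ runs over sets of disjoint adjacent pairs and $c_{\mathcal I}$ is the contraction at these pairs. For $c\in\mathcal V_{\ell,h}$, the difference $U[c]-X[c]$ is thus an element of $\mathcal P_h$ of lower degree. Induction on the degree finishes the proof. ∎

We use the following facts about a free semicircular family $\mathsf s=(\mathsf s_1,\dots,\mathsf s_T)$ of unit variance with trace $\tau$; see [18]. The $U_w(\mathsf s)$ are its Wick products. They are orthonormal and satisfy Bożejko's inequality:

$$\tau(U_w^\top U_{w'})=\mathbb 1_{\{w=w'\}},\qquad \|U[c](\mathsf s)\|\le(\ell+1)\|c\|\quad\text{for }c\in(\mathbb R^T)^{\otimes\ell}.\tag{6}$$

We also use a special case of the strong asymptotic freeness theorem of Brailovskaya and van Handel.

**Theorem 4 ([17]).** *Let $Z_1,\dots,Z_T$ be independent symmetric $n\times n$ matrices with zero diagonal and independent centered entries above it. Suppose that, uniformly, these entries have variance $(1+o(1))/n$ and are bounded by $o((\log n)^{-2})$. Then for every polynomial $p$ we have $\frac1n\operatorname{tr}p(Z)\to\tau(p)$ and $\|p(Z)\|\to\|p(\mathsf s)\|$.*

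From now on $Z_t=(W^{(t)}-\mathbb EW^{(t)})/\sqrt d$. Its entries are bounded by $d^{-1/2}$, so Theorem 4 applies.

**Lemma 3.** *$\|X_t-QZ_tQ-\theta_tE\|\to0$.*

*Proof.* By the Chernoff bound, with probability tending to one the degree matrix satisfies $(D^{(t)})^{-1/2}=d^{-1/2}(I+\Delta)$ with $\|\Delta\|=O(\sqrt{\log n/d})$. Then

$$X_t=Q(I+\Delta)\Big(\frac{\sqrt d}{n}\mathbf 1\mathbf 1^\top+\theta_tE-\frac{p^{(t)}_{\rm in}}{\sqrt d}I+Z_t\Big)(I+\Delta)Q .$$

Since $Q\mathbf 1=0$, the first summand contributes at most $\sqrt d\,\|\Delta\|^2=o(1)$. The claim follows from $\|Z_t\|\to2$ and $QE=E$. ∎

The next lemma is a Gaussian limit of the kind used for message passing algorithms [19].

**Lemma 4.** *Divide the nodes deterministically into a fixed number of parts with positive limiting proportions. Let $z^1,\dots,z^r$ be constant on each part, with convergent values, and fix finitely many nonempty words. Within each part, the empirical law over nodes $i$ of $\big((U_w(Z)z^a)_i\big)_{w,a}$ converges, with all moments, to the centered Gaussian law with covariance $\mathbb 1_{\{w=w'\}}\lim\frac1n\langle z^a,z^{a'}\rangle$.*

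*Proof.* First let the $Z_t$ be independent GOE matrices with off-diagonal variance $1/n$. Orthogonal invariance and Voiculescu's asymptotic freeness theorem give

$$\langle z,p(Z)z'\rangle-\tau(p)\langle z,z'\rangle\to0$$

for deterministic unit vectors $z,z'$. Let $\mathcal S$ be the span of the indicators of the parts. By (6), the projections of the vectors $U_w(Z)z^a$ onto $\mathcal S$ have entries that are uniformly $o(1)$, and their Gram matrix divided by $n$ tends to the stated covariance.

The projections onto $\mathcal S^\perp$ are jointly invariant under rotations of $\mathcal S^\perp$. Given their Gram matrix $\Sigma$, they are therefore distributed as the columns of $G(G^\top G)^{-1/2}\Sigma^{1/2}$, where $G$ is a standard Gaussian matrix projected onto $\mathcal S^\perp$. The law of large numbers gives the claim in this case.

We now show that the empirical moments have the same limits in both ensembles. Each is a linear combination of sums

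$$\frac1n\sum_{\iota}\ \prod_{u}\zeta_u(\iota(u))\prod_{\{u,u'\}}(Z_{t(u,u')})_{\iota(u)\iota(u')}.$$

Here the products run over the vertices and edges of a fixed tree whose edges are colored by layers. The map $\iota$ sends its vertices to nodes, and the $\zeta_u$ are bounded.

A term has zero mean unless every matrix entry in it occurs at least twice. If it involves $v$ distinct nodes and $e$ distinct entries, connectivity gives $v\le e+1$. In both ensembles an entry has second moment $O(1/n)$ and higher absolute moments $o(1/n)$. So the terms with a given pattern of coincidences contribute $O(n^{v-1-e})$. They contribute $o(1)$ unless $v=e+1$ and each entry occurs exactly twice. These remaining terms depend only on the off-diagonal variances, which are $(1+o(1))/n$ in both ensembles.

Two terms are uncorrelated unless they share an entry and each entry occurs at least twice in their product. Their union is then connected, and the same count bounds the variance by $O(1/n)$. The limiting moments therefore agree, and they determine the Gaussian law. ∎

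Put $\theta^w=\prod_i\theta_{w_i}$, and define a linear functional on polynomials by $\varphi(U_w)=\theta^w$. For $\omega\in\{\tau,\varphi\}$, write $\operatorname{Var}_\omega F=\omega(F^\top F)-\omega(F)^2$. Let $x^r=\mathbf 1_{\mathcal C_r}-\mathbf 1/k$; these vectors span the range of $E$. Let $\bar Y=\frac1k\sum_rY^{(r)}$.

We say that $k$ vectors have *limit law* $(\mu,\sigma)$ on a set of nodes if, over the nodes of class $c$ in this set, the empirical law of their $k$ entries converges weakly and with second moments to the law of

$$\Big(\mu\big(\mathbb 1_{\{r=c\}}-\tfrac1k\big)+\tfrac{\sigma}{\sqrt k}(g_r-\bar g)\Big)_{r=1}^k .$$

Here the $g_r$ are independent standard Gaussians with average $\bar g$. For $\sigma>0$, choosing the largest entry then has limiting error $\mathcal E(\mu/\sigma)$, where

$$\mathcal E(\gamma)=\mathbb P\big(g_1+\sqrt k\,\gamma<\max_{r\ge2}g_r\big).$$

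The function $\mathcal E$ is strictly decreasing and $\sqrt{k/(2\pi)}$-Lipschitz, and $\mathcal E(0)=1-1/k$.

**Lemma 5.** *The functionals $\tau,\varphi$ extend continuously to all nested means $F$, and the following hold.*

1. *$\frac1n\operatorname{tr}F(X)\to\tau(F)$ and $\langle x^r,F(X)x^r\rangle/\|x^r\|^2\to\varphi(F)$.*
2. *On the set of all nodes, the vectors $F(X)x^r$ have limit law $\big(\varphi(F),\sqrt{\operatorname{Var}_\varphi F}\big)$.*
3. *If $\eta_n\to\eta\in(0,1)$, then on the unlabeled nodes the vectors $F(X)(Y^{(r)}-\bar Y)$ have limit law $(\mu,\sigma)$, where*

$$\mu=\eta\,(\varphi(F)-\tau(F)),\qquad\sigma^2=\eta^2\operatorname{Var}_\varphi F+\eta(1-\eta)\operatorname{Var}_\tau F.$$

*Proof.* First let $F=\sum_wc_wU_w$ be a polynomial. By Lemma 3, $X_t-Z_t$ is the sum of a matrix of bounded rank and norm and a matrix of vanishing norm. So the limit of the trace follows from Theorem 4.

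Write $u\simeq v$ if $\|u-v\|/\sqrt n\to0$. Let $z\perp\mathbf 1$ be a vector as in Lemma 4, for parts that refine the classes. For $w\neq\emptyset$, that lemma gives $EU_w(Z)z\simeq0$ and $(I-Q)U_w(Z)z\simeq0$. Together with Lemma 3 and (5), this shows that for every word $w$,

$$X_tU_w(Z)z\simeq Z_tU_w(Z)z+\mathbb 1_{\{w=\emptyset\}}\theta_tEz.$$

Induction on the length of $w$ now gives

$$U_w(X)z\simeq U_w(Z)z\quad\text{if }Ez=0,\qquad U_w(X)x^r\simeq\sum_{w=w'w''}\theta^{w''}U_{w'}(Z)x^r.\tag{7}$$

To check the second formula, multiply its right side by $X_t$. The terms $U_{tw'}$ and the new term $\theta^{tw}x^r$ form the sum for $tw$. The remaining terms form $\mathbb 1_{\{t=w_1\}}$ times the sum for $w^-$, which (5) subtracts.

Consequently

$$F(X)x^r\simeq\varphi(F)x^r+\sum_{w\ne\emptyset}c'_wU_w(Z)x^r$$

for deterministic coefficients $c'_w$. This proves item 1. Applying item 1 to $F^\top F$ and using Lemma 4 gives $\sum_w(c'_w)^2=\operatorname{Var}_\varphi F$. Since $\frac1n\langle x^r,x^s\rangle=\frac1k(\mathbb 1_{\{r=s\}}-\frac1k)$, item 2 follows from Lemma 4.

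For item 3, condition on the labeled set, and use the labeled and unlabeled nodes of each class as parts. Put $z^r=Y^{(r)}-\bar Y-\eta_nx^r$. This vector sums to zero on every class and equals $-\eta_nx^r$ on the unlabeled nodes. Also $\langle z^r,z^s\rangle=\eta_n(1-\eta_n)\langle x^r,x^s\rangle$. By (7),

$$F(X)z^r\simeq\tau(F)z^r+\sum_{w\neq\emptyset}c_wU_w(Z)z^r,\qquad\sum_{w\ne\emptyset}c_w^2=\operatorname{Var}_\tau F.$$

Since $z^r\perp x^s$, the Gaussian parts of $F(X)z^r$ and $F(X)x^s$ are independent in the limit. Adding $\eta_nF(X)x^r$ gives item 3.

Finally, with probability tending to one, $\|X_t\|\le K:=3+\max_t|\theta_t|$. By item 1, $|\tau(p)|$ and $|\varphi(p)|$ are at most the supremum of $\|p\|$ over tuples of norm at most $K$. So both functionals extend to nested means. A uniform error $\epsilon$ in $F$ changes each vector above by at most $\epsilon\sqrt n$, so all three items pass to the limit. ∎

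## B Proof of Theorem 1

**Part (a).** By Lemma 2, every $F\in\mathcal P_h$ has the form $\sum_\ell U[c_\ell]$ with $c_\ell\in\mathcal V_{\ell,h}$. Hence

$$\varphi(F)-\tau(F)=\sum_{\ell\ge1}\langle c_\ell,\Pi_{\ell,h}\theta^{\otimes\ell}\rangle,\qquad\operatorname{Var}_\tau F=\sum_{\ell\ge1}\|c_\ell\|^2 .$$

Since $N_{\ell,h}(\theta)\le\Lambda^\ell$, the Cauchy–Schwarz inequality gives

$$(\varphi(F)-\tau(F))^2\le\frac{\Lambda}{1-\Lambda}\operatorname{Var}_\tau F.\tag{8}$$

By continuity, (8) holds for all nested means of depth at most $h$.

Subtracting $F(X)\bar Y$ from all scores does not change their differences, so we may use item 3 of Lemma 5. By (8),

$$\mu^2\le\frac{\eta}{1-\eta}\cdot\frac{\Lambda}{1-\Lambda}\,\sigma^2 .$$

If $\sigma=0$, then $\mu=0$ and the score differences vanish in mean square. Otherwise the test error tends to $\mathcal E(\mu/\sigma)$, and the Lipschitz bound on $\mathcal E$ gives the claim.

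If $F(X)$ has rank $o(n)$, then $\tau(F^\top F)=\tau((F^\top F)^2)=0$, because $\|F(X)\|$ is bounded. Applying (8) to $F^\top F$ gives $\varphi(F^\top F)=0$. So $\|F(X)x^r\|/\|x^r\|\to0$ for each $r$, and hence $\|F(X)E\|\to0$.

**Part (b).** Concatenating partitions shows that $\mathcal V_{\ell,h}\otimes\mathcal V_{\ell',h}\subseteq\mathcal V_{\ell+\ell',h}$. Therefore $N_{j\ell,h}\ge N_{\ell,h}^j$. By compactness, $\Theta$ is covered by finitely many sets $\{N_{\ell_i,h}>1+\epsilon_i\}$ with $\epsilon_i>0$. A large common multiple $\ell$ of the $\ell_i$ then satisfies

$$N_{\ell,h}(\theta)>2(\ell+1)^{T+1}\ge2b\qquad\text{for all }\theta\in\Theta.$$

Take $R$ and $M$ from Section 5 with this $\ell$. By Lemma 2 they have depth at most $h$, and $0\preceq M\preceq I$. We can write

$$(I+\lambda M)^{-1}=\frac{1}{1+\lambda}I+G,\qquad G=g(R),$$

where $g$ is continuous, $0\le g\le1$, and $g(x)>0$ exactly when $x>2b$. On unlabeled nodes the scores equal those of $GY^{(r)}$.

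*The rank of $G$ is bounded.* By (6) and Theorem 4, $\|R(Z)\|\le b+o(1)$. By Lemma 3, $R(X)-R(Z)$ is the sum of a matrix of rank at most a constant $r_0$ and a matrix of vanishing norm. So, with probability tending to one, $R(X)$ has at most $r_0$ eigenvalues above $2b$.

*The signal $\varphi(G)$ is positive.* Since $\operatorname{Var}_\varphi\ge0$,

$$\varphi(R)\ge\sum_i\varphi(U[e_i])^2=\sum_i\langle e_i,\Pi_{\ell,h}\theta^{\otimes\ell}\rangle^2=N_{\ell,h}(\theta)>2b.$$

By item 1 of Lemma 5, the map $\psi\mapsto\varphi(\psi(R))$ is integration against a compactly supported probability measure. Its mean exceeds $2b$, so $\varphi(G)>0$.

*Few labels suffice.* The vector $Y^{(r)}/\eta_n$ has mean $\mathbf 1_{\mathcal C_r}$ and covariance at most $2I/\eta_n$. Conditionally on a graph for which $G$ has rank at most $r_0$,

$$\mathbb E\,\|G(Y^{(r)}/\eta_n-\mathbf 1_{\mathcal C_r})\|^2\le2r_0/\eta_n=o(n).$$

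Hence $G(Y^{(r)}-\bar Y)/\eta_n\simeq Gx^r$. By item 2 of Lemma 5, the vectors $Gx^r$ have limit law $(\varphi(G),\sqrt{\operatorname{Var}_\varphi G})$. The unlabeled nodes are a uniform sample of linear size from each class, independent of the graph, so the same limit law holds on them.

The test error therefore tends to $\mathcal E\big(\varphi(G)/\sqrt{\operatorname{Var}_\varphi G}\big)<1-1/k$, or to zero if the variance vanishes. ∎

## C Proof of Theorem 2

By homogeneity we take $\theta=\mathbf 1_A$ with $|A|=m$. Since $T\ge4$, we can write $\delta:=\sqrt T=q+q^{-1}$ with $0<q\le1$. Then $[j]=q^{j-1}+q^{j-3}+\dots+q^{1-j}$.

The assumption on $m$ gives $m(T-m)\ge T$. This is equivalent to $m/\delta+\delta/m\le\delta$, and hence to $q\le a_1/a_2\le q^{-1}$. So there are $\alpha,\alpha'\ge0$ with

$$a_1=\alpha q^{-1/2}+\alpha'q^{1/2},\qquad a_2=\alpha q^{1/2}+\alpha'q^{-1/2}.\tag{9}$$

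We pass from partitions to pairings as in [20, 24], realize pairings in two dimensions as in [23], and orthogonalize them with the path basis of the Temperley–Lieb algebra [21, 22]. In the special case $T=m^2$, the value of $\kappa_\infty$ can also be read from [23, 24].

**Step 1: From partitions to pairings.** Let

$$\cup=q^{1/2}e_1\otimes e_2+q^{-1/2}e_2\otimes e_1\in\mathbb R^2\otimes\mathbb R^2,$$

where $e_1,e_2$ now denote the standard basis. It satisfies $\|\cup\|^2=\delta$ and $(\cup^\top\otimes I)(I\otimes\cup)=(I\otimes\cup^\top)(\cup\otimes I)=I$. Thus planar diagrams define linear maps, and each closed loop contributes a factor $\delta$.

Given a noncrossing partition $\pi$ of $\{1,\dots,\ell\}$, replace each block $\{i_1<\dots<i_r\}$ by the arcs

$$(2i_1-1,2i_r),\quad(2i_1,2i_2-1),\quad\dots,\quad(2i_{r-1},2i_r-1).$$

This is a bijection onto the noncrossing pairings of $2\ell$ points. Exactly $|\pi|$ arcs start at an odd point, where $|\pi|$ is the number of blocks. Let $\mathsf d_\pi\in(\mathbb R^2)^{\otimes2\ell}$ be the tensor with one copy of $\cup$ on each arc.

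Gluing the pairings of $\pi$ and $\pi'$ produces $\ell+2|\pi\vee\pi'|-|\pi|-|\pi'|$ loops, where $\vee$ is the join among all partitions. This is Euler's formula for the planar graph whose vertices are the blocks of $\pi$ and $\pi'$ and whose edges are the $\ell$ points. Since $\langle\xi_\pi,\xi_{\pi'}\rangle=\delta^{2|\pi\vee\pi'|}$, the vectors $\xi_\pi$ have the same Gram matrix as the vectors $\delta^{|\pi|-\ell/2}\mathsf d_\pi$.

Put $z_j=(1,1)$ for odd $j$ and $z_j=(\alpha,\alpha')$ for even $j$, and let $\mathsf z=z_1\otimes\dots\otimes z_{2\ell}$. By (9), $\langle\cup,z_j\otimes z_{j+1}\rangle=a_j$. Every arc joins points of opposite parity, so

$$\langle\delta^{|\pi|-\ell/2}\mathsf d_\pi,\mathsf z\rangle=\delta^{|\pi|-\ell/2}a_1^{|\pi|}a_2^{\ell-|\pi|}=m^{|\pi|}=\langle\xi_\pi,\theta^{\otimes\ell}\rangle .$$

The norm of a projection is determined by the Gram matrix of the spanning vectors and their inner products with the projected vector. Hence $N_{\ell,h}(\theta)$ is the squared norm of the projection of $\mathsf z$ onto the span of the $\mathsf d_\pi$ with $\pi$ of depth at most $h$.

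**Step 2: An orthonormal basis.** A Dyck path is a sequence $H(0),\dots,H(2\ell)$ of nonnegative integers with steps $\pm1$ that starts and ends at zero. Let $H_\pi(i)$ be the number of arcs $(r,s)$ with $r\le i<s$. Then $\pi\mapsto H_\pi$ is a bijection onto the Dyck paths. If exactly $j$ blocks span the point $i$, then $H_\pi(2i-1)=2j-1$. So $\pi$ has depth at most $h$ exactly when $\max H_\pi\le2h$.

Let $P_j$ be the Jones–Wenzl projection on $(\mathbb R^2)^{\otimes j}$, with $P_0=1$ and $P_1=I$. Let $\mathcal H_j$ be its range, and put $\partial_j=(I^{\otimes(j-1)}\otimes\cup^\top)(P_j\otimes I)$. We use the standard properties [21]: $P_j$ is an orthogonal projection, it is a linear combination of planar diagrams, it annihilates $\cup$ on any two adjacent factors, and

$$P_j\otimes I=P_{j+1}+\frac{[j]}{[j+1]}\partial_j^\top\partial_j,\qquad\partial_j\partial_j^\top=\frac{[j+1]}{[j]}P_{j-1}.\tag{10}$$

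Thus the *up map* $P_{j+1}$ and the *down map* $\sqrt{[j]/[j+1]}\,\partial_j$ together form an isometry from $\mathcal H_j\otimes\mathbb R^2$ onto $\mathcal H_{j+1}\oplus\mathcal H_{j-1}$.

For a Dyck path $H$, read the $2\ell$ tensor factors from left to right, and at each step apply the up or down map prescribed by $H$. This defines a linear functional $\Phi_H$ on $(\mathbb R^2)^{\otimes2\ell}$. By the isometry, the $\Phi_H$ are orthonormal. They are combinations of planar diagrams, so as vectors they lie in the span of the $\mathsf d_\pi$. There are as many paths as partitions. Hence the $\Phi_H$ form a basis of this span, and the $\mathsf d_\pi$ are linearly independent.

Suppose that $H(i)>H_\pi(i)$ for some $i$, and cut the pairing after point $i$. Its left part, followed by the first $i$ steps of $\Phi_H$, is $P_{H(i)}$ composed with a combination of diagrams from $H_\pi(i)$ points to $H(i)$ points. Each such diagram joins two adjacent output points. Therefore $\Phi_H(\mathsf d_\pi)=0$.

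It follows that the $\mathsf d_\pi$ of depth at most $h$ lie in the span of the $\Phi_H$ with $\max H\le2h$. The two spans have the same dimension, so

$$N_{\ell,h}(\theta)=\sum_{H:\ \max H\le2h}\Phi_H(\mathsf z)^2.\tag{11}$$

**Step 3: Evaluation on $\mathsf z$.** Put $\omega_j=P_j(z_1\otimes\dots\otimes z_j)=P_j(\omega_{j-1}\otimes z_j)$, with $\omega_0=1$. We claim that

$$\partial_j(\omega_j\otimes z_{j+1})=\frac{y_j}{[j]}\,\omega_{j-1}.\tag{12}$$

For $j=1$ both sides equal $a_1$. For $j\ge2$, equation (10) and the induction hypothesis give

$$\omega_j=\omega_{j-1}\otimes z_j-\frac{y_{j-1}}{[j]}(P_{j-1}\otimes I)(\omega_{j-2}\otimes\cup).$$

Tensor with $z_{j+1}$ and apply $\cup^\top$ to the last two factors. The first term becomes $a_j\omega_{j-1}$. The vector in the second term becomes $P_{j-1}(\omega_{j-2}\otimes z_{j+1})$, which equals $\omega_{j-1}$ because $z_{j+1}=z_{j-1}$. By (3), $a_j-y_{j-1}/[j]=y_j/[j]$. This proves (12).

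The height of a Dyck path has the parity of the time. So at height $j$, the next factor read from $\mathsf z$ is $z_{j+1}$. An up step turns $\omega_j$ into $\omega_{j+1}$, and by (12) a down step turns it into $J_j\omega_{j-1}$. Hence $\Phi_H(\mathsf z)$ is the product of the numbers $J_j$ over the down steps $j\to j-1$ of $H$. Each level is crossed equally often in both directions, so (11) becomes

$$N_{\ell,h}(\theta)=\big((J^{(h)})^{2\ell}\big)_{00},\tag{13}$$

where $J^{(h)}$ is the restriction of $J$ to the indices at most $2h$.

**Step 4: The norms.** The solution of (3) is

$$y_{2i}=[i]\big(\alpha q^{i+1/2}+\alpha'q^{-i-1/2}\big),\qquad y_{2i+1}=[i+1]\big(\alpha q^{-i-1/2}+\alpha'q^{i+1/2}\big).\tag{14}$$

This follows from the identities $[r+s]=q^{\pm s}[r]+q^{\mp r}[s]$. In particular $J_j>0$ for all $j\ge1$.

By (14), $J=\alpha J'+\alpha'J''$, where $J'$ and $J''$ correspond to the choices $(\alpha,\alpha')=(1,0)$ and $(0,1)$ in (9). For either choice we have $y_j\ge0$ and $a_ja_{j+1}=1$. So for every finitely supported $v$,

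$$2\sum_{j\ge1}\frac{y_j\,|v_{j-1}v_j|}{\sqrt{[j][j+1]}}\le\sum_{j\ge1}y_j\Big(\frac{v_{j-1}^2}{a_j[j]}+\frac{v_j^2}{a_{j+1}[j+1]}\Big)=\sum_{j\ge0}\frac{y_{j+1}+y_j}{a_{j+1}[j+1]}\,v_j^2=\|v\|^2 .$$

Thus $\|J'\|,\|J''\|\le1$, and $\|J\|\le\alpha+\alpha'$.

For the reverse inequality we use (14) again. If $q<1$, then $J_{2i+1}\to\alpha$ and $J_{2i}\to\alpha'$. If $q=1$, then $J_j\to(\alpha+\alpha')/2$. Testing $J$ on indicators of long intervals gives $\|J\|\ge\alpha+\alpha'$ in both cases. By (9),

$$\|J\|^2=(\alpha+\alpha')^2=\frac{(a_1+a_2)^2}{\delta+2}=\frac{(m+\sqrt T)^2}{T+2\sqrt T}.$$

Since all $J_j$ are positive, the coordinate vector at $0$ is cyclic for $J^{(h)}$, also when $h=\infty$. The support of its spectral measure is therefore the whole spectrum, and (13) gives $\Lambda_h(\theta)=\|J^{(h)}\|^2=\kappa_h$. These numbers increase strictly by the Perron–Frobenius theorem. Finally,

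$$\kappa_1=J_1^2+J_2^2=\frac{m^2}{T}+\frac{(T-m)^2}{T(T-1)}=1+\frac{(m-1)^2}{T-1}.\qquad∎$$

## D Proof of Corollary 1

Write $m+\sqrt T=(m-1)+(\sqrt T+1)$. The Cauchy–Schwarz inequality gives

$$(m+\sqrt T)^2\le\kappa_1\big(T-1+(\sqrt T+1)^2\big)=2\kappa_1(T+\sqrt T),$$

so $\kappa_\infty<2\kappa_1$. The second claim follows by substitution.

For fixed $j$ and $T\to\infty$ we have $[j]\sim T^{(j-1)/2}$ and $y_j\sim[j]a_j$. So $J_j$ tends to $\beta$ for odd $j$ and to $1$ for even $j$. The restriction of $(J^{(h)})^2$ to the odd indices has norm $\kappa_h$. It converges to the $h\times h$ tridiagonal matrix with diagonal $1+\beta^2$ and off-diagonal $\beta$, whose largest eigenvalue is the stated limit. ∎

## E Proof of Theorem 3

We use the reduced algebra of Wang's quantum permutation group, with its Haar state.

**Theorem 5 ([25–28]).** *For every $T$ there is a unital $C^*$-algebra with a faithful state $\int$ and projections $u_{st}$, $1\le s,t\le T$, such that:*

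1. *every row and every column of $(u_{st})$ sums to $1$;*
2. *for every $\ell$, the matrix $\big(\int u_{w_1w'_1}\cdots u_{w_\ell w'_\ell}\big)_{w,w'}$ equals $\Pi_{\ell,\infty}$;*
3. *if $T\le4$, the algebra has a character with $u_{st}\mapsto\mathbb 1_{\{s=t\}}$.*

Item 2 is the Weingarten formula [27]. For $T\le3$ the algebra consists of the functions on the symmetric group. For $T=4$, item 3 follows from amenability [26], [28, Theorem 1.2].

Define the self-adjoint element

$$S_\theta=\sum_{s,t}\theta_s\theta_tu_{st}=\|\theta\|^2-\frac12\sum_{s,t}(\theta_s-\theta_t)^2u_{st},\tag{15}$$

where the second equality uses item 1. By item 2, $\int S_\theta^\ell=N_{\ell,\infty}(\theta)$. Since the state is faithful, $\Lambda_\infty(\theta)=\|S_\theta\|$. This norm is the largest point of the spectrum, because otherwise the odd moments would eventually be negative. Thus

$$\Lambda_\infty(\theta)=\max\operatorname{spec}S_\theta\le\|\theta\|^2.\tag{16}$$

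**The bound (4).** Let $\Delta=\min_{s\in A,\,t\notin A}|\theta_s-\theta_t|$. The $u_{st}$ are positive, so comparing (15) term by term for $\theta$ and $\mathbf 1_A$ gives

$$\|\theta\|^2-S_\theta\ \succeq\ \Delta^2\,(m-S_{\mathbf 1_A})\ \succeq\ \Delta^2\,(m-\kappa_\infty).$$

By (16) and Theorem 2, this is (4).

**Case 1: $T\le4$.** The character in item 3 sends $S_\theta$ to $\|\theta\|^2$. So this number lies in the spectrum, and (16) is an equality.

**Case 2: at least $T-1$ strengths are equal.** Say $\theta_2=\dots=\theta_T$. Then (15) reads

$$S_\theta=\|\theta\|^2-(\theta_1-\theta_2)^2(1-u_{11}).$$

The projection $u_{11}$ is nonzero, since $\int u_{11}=1/T$. So $\|\theta\|^2$ again lies in the spectrum.

**Case 3: $T\ge5$ and no value occurs more than $T-2$ times.** If some value of $\theta$ is repeated, let $A$ be the set of all layers with that value. Otherwise let $A$ consist of any two layers. In both cases $2\le m\le T-2$ and $\Delta>0$. Since $m(T-m)-T\ge T-4>0$, the bound (4) gives $\Lambda_\infty(\theta)<\|\theta\|^2$. ∎
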